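# The Dürr–Ebenbauer Vector Field for Linear Programs Simulates Billiards: Its Limit and Its Peak Are PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the smooth saddle point vector field that Dürr and Ebenbauer proposed for linear programs. From positive initial multipliers it converges on every solvable program, and the limit of the multipliers is an entropy projection. We show that the primal trajectory has no efficiently computable description unless P = PSPACE. For suitably weighted constraints, its time average follows a billiard path in a convex polyhedron, and such a path can iterate a reversible circuit exponentially often. Hence it is PSPACE-hard to approximate a coordinate of the primal limit within any fixed fraction below 1/2 of its range over the solution set. The fraction 1/2 is attained in polynomial time. For programs with a unique saddle point, it is PSPACE-hard to approximate the peak of a coordinate within any constant factor. The hard programs have growing dimension, redundant constraints, and rational data of polynomial bit length but exponential range.**

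## I. INTRODUCTION

This paper is concerned with linear programs

$$\inf_x\ c^\top x\quad\text{s.t. } g_i(x)=a_i^\top x-b_i\le 0,\quad i=1,\dots,m, \tag{1}$$

with $x\in\mathbb R^n$, and with the vector field

$$\dot x=-c-\sum_i\lambda_i\,(1+g_i(x))\,a_i,\qquad \dot\lambda_i=\lambda_i g_i(x). \tag{2}$$

Dürr and Ebenbauer introduced (2) in [10, eq. (19)] as the linear programming version of their projection-free saddle point dynamics (see also [11], [12]). If the saddle point is unique, it is exponentially stable and attracts every solution with positive initial multipliers.

We ask how much more a theorem about (2) can say. If there are many solutions, which one is selected? If there is only one, how large does the state become on the way? We show that both questions are PSPACE-hard, even approximately, and even when the feasible set is a cube.

The closest earlier result is due to Fearnley and Savani [14], following [1] and [9]. They proved that it is PSPACE-complete to decide which solution Dantzig's simplex method finds, and whether a given variable ever enters the basis. Our two questions are modeled on theirs. Related hardness results hold for Wolfe's method [8] and for online gradient descent on a repeated sequence of data [6]. The present work differs from the literature in three respects.

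Firstly, (2) is smooth, autonomous and globally convergent. It has no pivot rule and no data stream that could drive a computation. Polynomial vector fields can be designed to perform PSPACE computations [5], but here the form of the field is prescribed and only the linear program can be chosen.

Secondly, the computation is carried by a billiard hidden in (2). Billiards are known to compute by means of many balls [15], arrangements of mirrors [19], or curved tables with obstacles [17]. Our table has to be a *convex* polyhedron with polynomially many fixed facets, which calls for a different construction.

Finally, steep potentials are known to approximate billiards [18], but we need the approximation to survive exponentially many reflections. We prove that it suffices to take the steepness polynomial in the number of reflections and the other parameters of the path.

We borrow two further ideas. The change of time that freezes an expanding table goes back at least to [4], and redundant constraints were used to bend the central path in [7].

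Section II collects notation and two known theorems. Section III contains the results and their proofs. Section IV gives a planar example, and Section V lists open questions. Two elementary constructions are deferred to the Appendix.

## II. BACKGROUND

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $A$ for the matrix with rows $a_i^\top$. A pair $(x^*,\lambda^*)$ is a saddle point of the Lagrangian of (1) if and only if

$$g(x^*)\le0,\quad \lambda^*\ge0,\quad c+A^\top\lambda^*=0,\quad \lambda_i^*g_i(x^*)=0\ \text{ for all } i.$$

The set of multipliers occurring in saddle points is $\Lambda^*$. For $\mu\ge0$ and $\lambda>0$ let

$$D(\mu,\lambda)=\sum_i\big(\mu_i\ln(\mu_i/\lambda_i)-\mu_i+\lambda_i\big)\ge 0 .$$

Our lower bounds hold for every initial condition in

$$\Omega=\{(x,\lambda):\ \|x\|\le1,\ \tfrac12\le\lambda_i\le2\},$$

and in particular for $(0,\mathbf 1)$. We use the following results.

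*Theorem 1 ([16]):* If (1) has a solution, then it has a saddle point with $\lambda_i^*-g_i(x^*)>0$ for all $i$.

*Theorem 2 ([13, Observation 9 and Theorem 3], building on [3]):* Let $\mathcal L$ be a language in PSPACE. From a word $W$ one can compute in polynomial time a reversible circuit $\Psi$ of Toffoli and NOT gates, an input $p$, and an integer $r\ge1$ in binary, such that a polynomial-time test applied to the iterate $\Psi^r(p)$ decides whether $W\in\mathcal L$.

From now on, a *gate* acts on three distinct bits and flips the third exactly when the first two are zero. With two auxiliary zero bits this gives NOT, and hence also the Toffoli gate. A *circuit* is a sequence of gates.

## III. MAIN RESULTS

We begin with the positive statement. Its proof uses standard tools, namely a Volterra-type Lyapunov function and the Bregman identity of Hessian gradient flows [2].

*Lemma 1:* Suppose (1) has a solution and $\lambda(0)>0$. Then the solution of (2) exists for all $t\ge0$ and converges to a saddle point $(x^\infty,\lambda^\infty)$, where

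$$\lambda^\infty=\arg\min_{\mu\in\Lambda^*}D(\mu,\lambda(0)).$$

Moreover, for every saddle point $(x^*,\lambda^*)$, with $\sigma=-g(x^*)$, the function

$$V=\tfrac12\|x-x^*\|^2+D(\lambda^*,\lambda)+\sigma^\top\lambda \tag{3}$$

is nonincreasing.

*Proof:* We have $\dot x=-A^\top(\lambda-\lambda^*+\dot\lambda)$, $A(x-x^*)=g+\sigma$ and $\sigma^\top\lambda^*=0$. Therefore

$$\dot V=-\sigma^\top\lambda-\sum_i\lambda_ig_i^2 .$$

So the solution is bounded and forward complete, and $\lambda_i$ stays away from zero for $i\in\mathcal B=\{i:\lambda_i^*>0\}$.

Take the saddle point of Theorem 1. Then $g_i^2$ is integrable for $i\in\mathcal B$, and $\lambda_i$ is integrable for $i\notin\mathcal B$. These functions have bounded derivatives, so they tend to zero. Thus the component of $x$ in the span of $\{a_i:i\in\mathcal B\}$ converges. Since $c$ lies in this span, the orthogonal component has an integrable derivative. Hence $x\to x^\infty$.

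The limit is feasible because $\lambda$ is bounded. We have $\dot\lambda\to0$, and $\dot x\to0$ because $\ddot x$ is bounded. So every cluster point $\bar\lambda$ of $\lambda(t)$ forms a saddle point with $x^\infty$.

For $\mu\in\Lambda^*$ we have $\mu^\top g(x)=c^\top(x^*-x)$. Hence $D(\mu,\lambda(t))-D(\mu,\lambda(0))$ does not depend on $\mu\in\Lambda^*$. Along a sequence with $\lambda(t)\to\bar\lambda$ we have $D(\bar\lambda,\lambda(t))\to0$, which gives $D(\bar\lambda,\lambda(0))\le D(\mu,\lambda(0))$. By strict convexity, this determines $\bar\lambda$. ■

The primal limit behaves very differently, for the following reason. With $q=\int_0^tx$ we have $\lambda_i=\lambda_i(0)\exp(a_i^\top q-b_it)$. So (2) describes a particle with position $q$ and *velocity* $x$, which is repelled by the walls of the expanding polyhedron $\{Aq\le tb\}$. The factor $1+g_i$ supplies damping, and the damping is weak if the constraints have small weights. The average $q/t$ then moves like a billiard ball in a fixed polyhedron.

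We make this precise in Lemma 2 and Theorem 3. In Lemma 3 we build a table that iterates a circuit, and Theorem 4 combines the two.

For a half-space $\hat a_i^\top y\le\hat b_i$, let $\nu_i=\hat a_i/\|\hat a_i\|$ and let $d_i(y)=(\hat b_i-\hat a_i^\top y)/\|\hat a_i\|$ be the signed distance to its boundary. Let $S_i$ be the reflection in this boundary and $R_i$ its linear part.

Fix half-spaces $i=1,\dots,m_0$, called *walls*. Let $\bar y:[0,1]\to\mathbb R^n$ be a continuous piecewise affine path with $\bar y(0)=0$, breakpoints $\tau_1<\dots<\tau_N$, $N\ge1$, and successive velocities $\bar w_0=u,\bar w_1,\dots,\bar w_N$. Write its $k$-th piece as $\bar v_k-(1-\tau)\bar w_k$, so that $\bar v_0=u$ and $\bar v_N=\bar y(1)$. The *launcher* is the half-space with $\hat a_0=-u$ and $\hat b_0=-\|u\|^2/2$. Let $\gamma,\rho\in(0,1]$ and $\eta\ge0$.

**Assumptions:**

(A1) The point $\bar y(\tau_k)$ lies on the boundary of a wall $i_k$, and $\|\bar w_k-R_{i_k}\bar w_{k-1}\|\le\eta$, where $12N\eta\le\gamma$.

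(A2) The *windows* $I_k=[\tau_k-\rho,\tau_k+\rho]$ are disjoint and lie in $(3/4,1-\rho]$. For every wall $i$ we have $d_i(\bar y(\tau))\ge\gamma$, unless $i=i_k$ and $\tau$ is interior to $I_k$ for some $k$.

(A3) $\|u\|\ge4\gamma$, and $u^\top\bar y(\tau)\ge\frac34\|u\|^2$ for $\tau\ge3/4$.

(A4) An axis-parallel cube $C$ contains the ball of radius $\gamma$ around $\bar y(1)$, and $d_0,\dots,d_{m_0}$ are positive on $C$.

Number the facets of $C$ by $i=m_0+1,\dots,m_0+2n$, and take signed unit coordinate vectors as their normals $\hat a_i$. For $\hat c\in\{0,\mathbf 1\}$ and $\varepsilon>0$, consider the linear program

$$c=\varepsilon^4\hat c,\qquad g_i(x)=\varepsilon_i\,(\varepsilon\,\hat a_i^\top x-\hat b_i),\quad i=0,\dots,m_0+2n. \tag{4}$$

Here $\varepsilon_i=\varepsilon$ for the walls, $\varepsilon_0=\varepsilon^2$, and $\varepsilon_i=\varepsilon^3$ for the facets of $C$.

The feasible set of (4) is $C/\varepsilon$. If $y^*$ is the lowest vertex of $C$, then $x^*=y^*/\varepsilon$ is a solution. For $\hat c=0$ we take $\lambda^*=0$. For $\hat c=\mathbf 1$ the saddle point is unique, with multiplier 1 on the lower facets and 0 elsewhere.

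Let $K\ge4$ be an upper bound for $n$, $m_0$, $N$, $1/\gamma$, $1/\rho$ and all $\|\hat a_i\|^{\pm1}$, $|\hat b_i|$, $\|\bar w_k\|$. We assume

$$\varepsilon\le K^{-k_0} \tag{5}$$

for a sufficiently large absolute integer $k_0$. The symbol $O(Z)$ denotes a quantity of norm at most $K^{k_1}Z$, where $k_1$ is an absolute constant independent of $k_0$. Finitely many such constants occur, and $k_0$ is chosen last.

Consider a solution of (2), (4) starting in $\Omega$. For a time scale $T>0$ to be chosen later, put $s=t/T$ and

$$v=\varepsilon x,\qquad q=\int_0^sv,\qquad y=q/s,\qquad w=sv-q,$$

with $y(0)=v(0)$. A prime denotes $d/ds$. Then $y=v-w/s$ and $w'=sv'$. Define

$$\xi_i=-s\,d_i(y),\quad \delta_i=\varepsilon_i\|\hat a_i\|,\quad \kappa_i=T\delta_i,\quad U_i=\varepsilon^2\lambda_i .$$

Since $\xi_i'=-d_i(v)$ and $g_i=\delta_i\xi_i'$, system (2) becomes

$$v'=-T\varepsilon^5\hat c-\sum_iF_i\nu_i,\qquad F_i=\kappa_iU_i(1+\delta_i\xi_i'),\qquad U_i=\varepsilon^2\lambda_i(0)e^{\kappa_i\xi_i}. \tag{6}$$

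The monotonicity of (3) gives $v=O(1)$ for all times. Hence $\xi_i'=O(1)$, $|\delta_i\xi_i'|\le\frac12$, and $\frac12\kappa_iU_i\le F_i\le2\kappa_iU_i$. Two kinds of forces are negligible, whatever the value of $T$.

(N1) Over any set of times on which $d_i(y)\ge\gamma/2$,

$$\int F_i\,ds\le\int_0^\infty4\varepsilon^2\kappa_ie^{-\kappa_i\gamma s/2}\,ds=8\varepsilon^2/\gamma .$$

(N2) Let $\bar t=\varepsilon^{-5/2}$. The facets of $C$ have $g_i=O(\varepsilon^3)$, so their multipliers stay in $[\frac14,4]$ for $t\le\bar t$. Up to that time, their forces and the cost term in (6) have integrals $O(\varepsilon^5\bar t)=O(\varepsilon^2)$.

*Lemma 2:* Let $0\le i\le m_0$ and $[s^-,s^+]\subset[0,K]$. Suppose that $\xi_i(s^-)\le0$, and that $v'=-F_i\nu_i+f$ on this interval with $\int\|f\|\le\varepsilon$. Omit the index $i$ and put

$$\ell(s)=\xi(s^-)+(s-s^-)\xi'(s^-),\qquad \zeta=\varepsilon+\kappa^{-1}\ln(1/\varepsilon).$$

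Then, on $[s^-,s^+]$,

$$\xi'^2+2U=\ell'^2+O(\varepsilon), \tag{7}$$

$$\max\{\xi,0\}=O(\zeta),\qquad \xi^2=\ell^2+O(\zeta),\qquad \xi\xi'=\ell\ell'+O(\zeta). \tag{8}$$

*Proof:* We have $\xi''=-F+\nu^\top f$ and $\xi,\xi'=O(1)$. Thus $\int F=O(1)$ and $\int U=O(1/\kappa)$. Next,

$$\big(\tfrac12\xi'^2+U\big)'=-\delta\kappa U\xi'^2+\xi'\nu^\top f .$$

The right-hand side has $L^1$-norm $O(\varepsilon)$, and $U(s^-)\le2\varepsilon^2$. This proves (7).

In particular $U=O(1)$, so $\kappa\xi\le3\ln(1/\varepsilon)$. This is the first claim in (8). Where $\xi\le0$ we have $\kappa|\xi|U\le\varepsilon^2$. Therefore $|\xi|F\le2\varepsilon^2+6U\ln(1/\varepsilon)$ on the whole interval. Together with (7), this shows that

$$\tfrac12(\xi^2-\ell^2)''=(\xi'^2-\ell'^2)-\xi F+\xi\,\nu^\top f$$

has $L^1$-norm $O(\zeta)$. Integrating once and twice gives the other two claims. ■

*Theorem 3:* Let (A1)–(A4) and (5) hold. Every solution of (2), (4) starting in $\Omega$ has the following properties.

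(a) For a suitable $T$ we have $\|y(s)-\bar y(1-1/s)\|\le\gamma/2$ for $4\le s\le K$. Moreover, $\varepsilon x(t)$ comes within $\gamma/2$ of each of $\bar v_0,\dots,\bar v_N$.

(b) If $\hat c=0$, then $\|\varepsilon x^\infty-\bar y(1)\|\le\gamma/2$.

(c) If the first components of $u,\hat a_{i_1},\dots,\hat a_{i_N}$ vanish, then $|\varepsilon x_1(t)|\le2\operatorname{diam}C+1$ for all $t\ge0$.

*Proof:* **Step 1: The launch.** Let $\beta=\|u\|/2$. As a function of $t$, the average $y$ does not depend on $T$. Initially $d_0(y)=-\beta+O(\varepsilon)$, and $d_i(y)>\gamma/2$ for all walls. Let $t_0>0$ be the first time at which $d_0(y)=\beta/2$, or $d_i(y)=\gamma/2$ for some wall, or $t=\bar t$. Set $T=t_0/4$.

By (N1) and (N2), we have $v'=-F_0\nu_0+f$ on $[0,4]$ with $\int\|f\|=O(\varepsilon^2)$. So $v$, and hence its average $y$, stays within $O(\varepsilon)$ of the ray $\mathbb R_+u$. Since $d_0(y)\le\beta/2$, the point $y$ stays within $O(\varepsilon)$ of $\bar y([0,3/4])$. By (A2), the second stopping condition does not occur.

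Apply Lemma 2 to the launcher on $[0,4]$. Here $\ell(4)=4\beta+O(\varepsilon)$ and $\xi_0(4)\ge-2\beta$. So (8) gives $12\beta^2=O(\zeta+\zeta^2)$, that is, $1/\zeta=O(1)$. It follows that $\kappa_0=O(\ln(1/\varepsilon))$ and $T=O(\varepsilon^{-2}\ln(1/\varepsilon))$. By (5),

$$\bar s:=\bar t/T\ge6K/\gamma . \tag{9}$$

In particular $t_0<\bar t$, and so $d_0(y(4))=\beta/2$.

Now $U_0(4)\le2\varepsilon^2$, and (7) gives $|d_0(v(4))|=\beta+O(\varepsilon)$. The value $\beta/2$ is reached from below and $y'=(v-y)/s$, so $d_0(v(4))\ge d_0(y(4))>0$. Hence

$$v(4)=u+O(\varepsilon),\qquad y(4)=\tfrac34u+O(\varepsilon),\qquad w(4)=u+O(\varepsilon). \tag{10}$$

Finally, $\beta\le\int_0^4F_0=O(\kappa_0)$, because $U_0=O(1)$. Thus $1/\kappa_0=O(1)$, and $1/\kappa_i=O(\varepsilon)$ for every wall. For walls, Lemma 2 therefore holds with $\zeta=O(\varepsilon^{1/2})$.

**Step 2: Negligible forces.** From now on $\bar y$ is evaluated at $\tau=1-1/s$. All windows then lie in $4<s\le K$. Put $s_{\max}=\infty$ if $\hat c=0$ and $s_{\max}=\bar s$ otherwise. We work on the largest interval that starts at $4$, does not extend beyond $s_{\max}$, and on which

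$$\|y-\bar y\|\le\gamma/3. \tag{11}$$

By (A2) and (A3), estimate (N1) applies there to the launcher and to all walls, except to wall $i_k$ during window $k$. The facets of $C$ are covered by (N2) for $s\le\bar s$. For $s\ge\bar s$ they are covered by (N1), since (9) gives $\|\bar y-\bar y(1)\|\le\gamma/6$. So all forces other than $F_{i_k}$ in window $k$ have total integral $O(\varepsilon^2)$.

Outside the windows, on the $k$-th piece of $\bar y$, put

$$\Delta=\|v-\bar v_k\|+\|w-\bar w_k\| .$$

Then $\|y-\bar y\|\le\Delta$, and $\Delta(4)=O(\varepsilon)$ by (10). Before the first window and between two windows, $\Delta$ changes by $O(\varepsilon^2)$.

**Step 3: One reflection.** Let $[s^-,s^+]$ be window $k$, suppose $\Delta(s^-)\le\gamma/2$, and omit the index $i_k$. The free continuation of $y$ is $\hat y(s)=v(s^-)-w(s^-)/s$. In Lemma 2 we have $\ell=-s\,d(\hat y)$.

As long as (11) holds, the components of $v,w,y$ parallel to the wall agree with those of $v(s^-),w(s^-),\hat y$ up to $O(\varepsilon^2)$. In the normal direction, (8) gives $\xi=-|\ell|+O(\varepsilon^{1/4})$. Therefore

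$$y=\Pi(\hat y)+O(\varepsilon^{1/4}),$$

where $\Pi$ is the identity on $\{d\ge0\}$ and equals $S$ on $\{d\le0\}$. The map $\Pi$ is nonexpansive. By (A1), $\bar y$ is within $\eta$ of $\Pi(\bar v_{k-1}-\bar w_{k-1}/s)$. Hence, inside the window,

$$\|y-\bar y\|\le\Delta(s^-)+\eta+O(\varepsilon^{1/4}). \tag{12}$$

Suppose that (11) holds up to $s^+$. The window is symmetric in $\tau$, so the continuation of piece $k-1$ has $d\le-\gamma$ at $s^+$. Thus $\ell(s^+)\ge2\gamma$. At $s^+$, (8) now gives $\xi=-\ell+O(\varepsilon^{1/4})$ and then $\xi'=-\ell'+O(\varepsilon^{1/4})$. Since $d(v)=-\xi'$ and $\nu^\top w=s\xi'-\xi$, we obtain

$$v(s^+)=Sv(s^-)+O(\varepsilon^{1/4}),\qquad w(s^+)=Rw(s^-)+O(\varepsilon^{1/4}).$$

By (A1), $\|\bar v_k-S\bar v_{k-1}\|=(1-\tau_k)\|\bar w_k-R\bar w_{k-1}\|\le\eta$. Because $S$ and $R$ are isometries,

$$\Delta(s^+)\le\Delta(s^-)+2\eta+O(\varepsilon^{1/4}). \tag{13}$$

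**Step 4: Conclusion.** The constants in (12) and (13) do not depend on $k$, and $N\le K$. By induction, $\Delta\le2N\eta+O(\varepsilon^{1/4})\le\gamma/2$ up to the end of the last window. After that, $v$ changes by $O(\varepsilon^2)$ and $w$ by $O(s\varepsilon^2)$. On the whole interval of Step 2 we therefore have

$$\|y-\bar y\|\le3N\eta+O(\varepsilon^{1/4})\le\gamma/4+O(\varepsilon^{1/4})<\gamma/3 .$$

By continuity, this interval extends to $s_{\max}$. Also, $\|v-\bar y(1)\|\le\gamma/2$ from the end of the last window until $s_{\max}$. This proves (a) and (b).

In case (c), only negligible forces act on $v_1$ until time $\bar t$, so $v_1=O(\varepsilon)$ until then. At time $\bar t$ we have $v\in C$. The multipliers of the launcher and the walls are at most 2, and the others lie in $[\frac14,4]$. By (3), $\|v-y^*\|^2\le(\operatorname{diam}C)^2+O(\varepsilon^2)$ at all later times. The triangle inequality gives (c). ■

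We now build the table. A bit is stored as a coordinate of the ball, with value 0 for zero and value 2 for one. In a convex table, a wall can reach only extreme positions. So we move one extreme position at a time: a wall strikes the ball, and an opposite, retreating wall stops it again. The walls only appear to move. They are fixed and slightly tilted in further coordinates, in which the ball oscillates with a large amplitude.

*Lemma 3:* Let $\Phi$ be a nonempty circuit on $B$ bits, let $p^0\in\{0,2\}^B$ with $p_1^0=0$, let $\bar r\ge1$ be given in binary, and let $\gamma\in(0,1/50]$ be rational. In polynomial time one can compute rational walls, a vector $u$, a cube $C$ and a bound $K$ for which a path $\bar y$ with (A1)–(A4) exists. The first coordinate of $\bar y(1)$ is that of $\Phi^{\bar r}(p^0)$, and the first coordinate ranges over $[-\gamma,2+\gamma]$ on $C$.

*Proof:* **Step 1: Moves.** By Appendix VI-A, each gate is a sequence of four *moves*. Move $j$ acts on three coordinates $p_J$ of the register $p\in\mathbb R^B$. It has a source $P_j$ and a target $P_j+e_j$, both in $[0,3]^3$, with $19\le\|e_j\|^2\le27$. It carries $p_J$ to the target if $p_J$ is at the source, and does nothing otherwise. The function

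$$\pi_j(p)=e_j^\top(p_J-P_j)/\|e_j\|^2$$

is 0 at the source and 1 at the target. At every other position that can occur when the move starts, it lies in $[\frac1{10},\frac9{10}]$. By the Cauchy–Schwarz inequality, $|\pi_j|\le\frac54$ on $[-\gamma,3]^B$.

Let $L$ be ten times the number of moves, so $L\ge40$, and let $\Theta=2L\bar r$. We define $p(\theta)\in[0,3]^B$ for $\theta\in[0,\Theta]$, with $p(0)=p^0$. Modulo $2L$, move $j$ owns the slot $[10j-10,10j]$. If $p_J$ is at the source, it travels with velocity $e_j/5$ from time $\theta_j=10j-8$ to time $\theta_j+5$. At all other times $p$ rests. Then $p(\Theta)=\Phi^{\bar r}(p^0)$.

**Step 2: The clock.** For $l=1,\dots,L$, let $\omega_l$ be the $2L$-periodic function with

$$\omega_l(\theta)=L/2-|\theta-l+\tfrac12|\qquad\text{for }|\theta-l+\tfrac12|\le L .$$

Exactly one $\omega_l$ turns at each point of $\mathbb Z+\frac12$. At $\theta=0$ all $\omega_l$ have slope 1, and their sum is zero.

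Let $\mathcal F$ be the space of continuous functions that are affine between consecutive points of $\mathbb Z+\frac12$ and satisfy $\phi(\theta+L)=-\phi(\theta)$. If the slope of $\phi\in\mathcal F$ jumps by $h_l$ at $l-\frac12$, then

$$\phi=-\tfrac12\sum_lh_l\,\omega_l . \tag{14}$$

Indeed, the difference of the two sides is affine and lies in $\mathcal F$, so it vanishes.

Define $\alpha_j^-\in-2+\mathcal F$ and $\alpha_j^+\in2+\mathcal F$ by

$$\alpha_j^-(\theta_j\pm\tfrac12)=\pm\tfrac1{20},\qquad \alpha_j^+(\theta_j+5\pm\tfrac12)=1\pm\tfrac1{20},$$

and by $\alpha_j^-=-2$ and $\alpha_j^+=2$ at the respective remaining points of $\{\frac12,\dots,L-\frac12\}$. We always have $\alpha_j^-\le\frac1{20}$ and $\alpha_j^+\ge\frac{19}{20}$. Outside the slots of move $j$ we have $\alpha_j^-\le-2$ and $\alpha_j^+\ge2$. By (14),

$$\alpha_j^\pm(\theta)=\pm2+(\phi_j^\pm)^\top\omega(\theta)$$

with explicit rational vectors $\phi_j^\pm$ of norm at most 3.

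**Step 3: The table.** Let $M=\lceil C_1\Theta^2/\gamma\rceil$, where $C_1$ is a sufficiently large absolute constant. Use coordinates $(p,\chi,z)\in\mathbb R^B\times\mathbb R^L\times\mathbb R$, so that $n=B+L+1$. The walls are

$$-2+(\phi_j^-)^\top\chi/M\ \le\ \pi_j(p)\ \le\ 2+(\phi_j^+)^\top\chi/M, \tag{15a}$$

$$-ML/2\le\chi_l\le ML/2, \tag{15b}$$

$$z\le\mathbf 1^\top\chi/L. \tag{15c}$$

The path is

$$\begin{cases}\big(p^0,\ M\omega(0),\ \tfrac{L+1}2M\theta\big),&-7\Theta\le\theta\le0,\\[2pt] \big(p(\theta),\ M\omega(\theta),\ -\tfrac{L-1}2M\theta\big),&0\le\theta\le\Theta.\end{cases}$$

Let $C$ be the cube with half side $1+\gamma$ and center $(\mathbf 1,M\omega(0),-\frac{L-1}2M\Theta)$. Put $\tau=(\theta+7\Theta)/(8\Theta)$, and translate everything so that the path starts at the origin. The first coordinate is not affected by this translation. We check the assumptions in the untranslated coordinates.

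**Step 4: Verification.** The breakpoints are distinct multiples of $\frac12$ in $[0,\Theta-\frac12]$, so $N\le2\Theta$. We take windows of half-width $\frac15$ in $\theta$, that is, $\rho=1/(40\Theta)$.

*(A1).* At $\theta=0$ the velocity changes by $(0,M\mathbf 1,-LM)$. This is the exact reflection in (15c). At half-integers the path is reflected exactly in one of the walls (15b).

When a move is executed, the path meets the lower wall in (15a) at $\theta_j$ and the upper wall at $\theta_j+5$. In both cases the slack decreases at rate $\frac1{10}$ before the contact. So an exact reflection would add $-\hat a/(5\|\hat a\|^2)$ to the velocity. With $e_j$ placed in the coordinates $J$, the two normals are

$$\hat a=\big(-e_j/\|e_j\|^2,\ \phi_j^-/M,\ 0\big),\qquad \hat a=\big(e_j/\|e_j\|^2,\ -\phi_j^+/M,\ 0\big).$$

The resulting jumps agree with the prescribed jumps $(\pm e_j/5,0,0)$ up to an absolute constant times $1/M$. In the variable $\tau$, the error $\eta$ is thus at most an absolute constant times $\Theta/M$. The choice of $M$ gives $12N\eta\le\gamma$.

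*(A2).* Outside their own windows, the walls (15b) have slack at least $M/5$. The wall (15c) has slack at least $M|\theta|$, and its normal has length at most $\sqrt2$.

The normals in (15a) have length at most 1, so it suffices to bound their slacks. Outside the slots of move $j$, and for $\theta\le0$, these are at least $\frac34$. In a slot where the move is not executed, they are at least $\frac1{20}$. In a slot where it is executed, each slack equals $|\theta-\theta^*|/10$ within distance $\frac12$ of its contact time $\theta^*$, and is at least $\frac1{20}$ elsewhere. Outside its window it is therefore at least $\frac1{50}\ge\gamma$.

*(A3).* The vector $u$ points in the $z$-direction and has length $4(L+1)M\Theta$. For $\theta\ge-\Theta$, the coordinate $z$ exceeds its initial value by at least $3(L+1)M\Theta$.

*(A4).* Since $\omega(\Theta)=\omega(0)$, the end point has distance at least $\gamma$ from all facets of $C$. On $C$ we have $|\pi_j|\le\frac54$. Each $\phi_j^\pm$ has at most four nonzero entries, so the outer terms of (15a) differ from $-2$ and $2$ by at most $12/M$ on $C$. The other walls and the launcher have distance at least $M/2$ from the center, and these distances vary by at most 4 on $C$. So all of these constraints hold strictly on $C$.

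The walls, $u$, $C$ and an integer bound $K$ can all be written down without running the circuit, and they have polynomial bit length. ■

We can now prove the main result.

*Theorem 4:* Let $\mathcal L$ be a language in PSPACE and let $\gamma\in(0,1/50]$ be rational. From a word $W$ one can compute in polynomial time rational data $A,b$, a positive multiple $c^+$ of $\mathbf 1$, and a number $X>0$ with the following properties. The set $\{Ax\le b\}$ is an axis-parallel cube, on which $x_1$ ranges over an interval $[x^-,x^+]$. For every initial condition in $\Omega$:

(i) For $c=0$, the limit of (2) satisfies

$$\frac{x_1^\infty-x^-}{x^+-x^-}\ \ge1-\gamma\ \text{ if }W\in\mathcal L,\qquad \frac{x_1^\infty-x^-}{x^+-x^-}\ \le\gamma\ \text{ if }W\notin\mathcal L .$$

(ii) For $c=c^+$, the saddle point is unique, and

$$\sup_{t\ge0}|x_1(t)|\ge2^{|W|}X\ \text{ if }W\in\mathcal L,\qquad \sup_{t\ge0}|x_1(t)|\le X\ \text{ if }W\notin\mathcal L .$$

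*Proof:* Take $r$ from Theorem 2 and put $\bar r=r+2^{|W|+4}$. Appendix VI-B provides a circuit $\Phi$ with at least as many gates as bits, and an input with first bit zero. The first bit occurs in only one gate, as its target. During $\bar r$ iterations, this gate flips the bit once, in iteration $r$, if $W\in\mathcal L$. It never flips the bit otherwise.

Apply Lemma 3 and form the program (4) with $\varepsilon=K^{-k_0}$. Its bit length is polynomial. Put $c^+=\varepsilon^4\mathbf 1$ and $X=7n/\varepsilon$.

(i) By Theorem 3(b), $\varepsilon x_1^\infty$ is within $\gamma/2$ of 2 if $W\in\mathcal L$, and within $\gamma/2$ of 0 otherwise. Since $[\varepsilon x^-,\varepsilon x^+]=[-\gamma,2+\gamma]$, the claim follows.

(ii) Uniqueness was noted after (4). If $W\notin\mathcal L$, the path meets no wall whose normal involves the first coordinate. Theorem 3(c) gives $|\varepsilon x_1|\le6\sqrt n+1\le7n$.

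If $W\in\mathcal L$, then on some piece $k$ of the path, at times $\theta\le2Lr$, the first coordinate is nonnegative and has velocity $\frac35$. Since $n\le2L$, the first coordinate of $\bar v_k$ is at least

$$\tfrac35\cdot2L(\bar r-r)\ge9n\,2^{|W|}.$$

By Theorem 3(a), $\varepsilon x_1$ exceeds $7n\,2^{|W|}$ at some time. ■

We close the section with some comments on the scope of Theorem 4.

First, part (i) is sharp. For any program with a nonempty bounded solution set, linear programming yields the range of $x_1$ over that set in polynomial time. By Lemma 1, the midpoint approximates $x_1^\infty$ within half the length of the range. By (i), achieving any fixed smaller fraction is PSPACE-hard. So unless P = PSPACE, the formula for $\lambda^\infty$ has no primal counterpart that can be evaluated in polynomial time, and no polynomial-time discretization of (2) finds approximately the same limit on all programs.

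Second, part (ii) holds under the uniqueness assumption of [10], for a program whose solution is evident. It shows that, unless P = PSPACE, no polynomial-time computable bound on the peak of a coordinate is tight up to a constant factor. This includes bounds obtained from efficiently computable Lyapunov functions.

Finally, the reduction uses redundant constraints, exponentially different weights and growing dimension. It says nothing about well-scaled programs. It also concerns only (2), and not the Hessian-based vector field that [10] proposes for strictly convex problems.

## IV. EXAMPLE

The billiard is already visible in the plane. Let $j\ge1$ be an integer and $H=2j+\frac12$. Take the walls

$$-1\le y_1\le1,\qquad 4y_2-2y_1\le35H,$$

the vector $u=(0,10H)$, and the square $C$ with center $(0,8H)$ and half side $\frac34$.

The exact billiard path meets the oblique wall at $\tau=\frac78$ and leaves it with velocity $(8H,-6H)$. It is then reflected $j$ times in the side walls and ends at $((-1)^j/2,\,8H)$. Assumptions (A1)–(A4) hold with $\eta=0$, $\gamma=\frac14$ and $\rho=1/(32H)$.

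For $\hat c=0$, program (4) asks for a point of a square, described by eight inequalities in two variables. If $\varepsilon$ satisfies (5), Theorem 3 gives

$$\big\|\varepsilon x^\infty-\big((-1)^j/2,\ 8H\big)\big\|\le\tfrac18$$

for every initial condition in $\Omega$. Thus the half of the square in which the flow ends records the parity of the number of reflections in two redundant constraints.

## V. SUMMARY AND FUTURE WORK

The convergence theorem for (2) extends to all solvable linear programs, with an explicit limit for the multipliers. Unless P = PSPACE, it cannot be supplemented by a polynomial-time prediction of a coordinate of the primal limit that improves on the midpoint guarantee by a fixed fraction. Nor can it be supplemented by a constant-factor estimate of the peak of a coordinate. The reason is that (2) contains billiards in convex polyhedra.

We have proved hardness only, and we do not know whether these prediction problems lie in PSPACE. It would also be interesting to know whether they stay hard in fixed dimension, or when all constraints are normalized and irredundant.

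## VI. APPENDIX

### A. A gate as four moves

On $\{0,2\}^3$, a gate exchanges $(0,0,0)$ and $(0,0,2)$ and fixes the other six points. Consider the following moves, in this order. When a move starts, the possible positions are its source, the six fixed points, and the one further point listed. The last two columns give $e^\top(p-P)$, where $P$ is the source and $P+e$ the target.

| Source | Target | $e^\top e$ | Further point | Value there | Values at the six fixed points |
|---|---|---|---|---|---|
| $(0,0,0)$ | $(3,3,3)$ | 27 | $(0,0,2)$ | 6 | in $[6,18]$ |
| $(0,0,2)$ | $(3,3,1)$ | 19 | $(3,3,3)$ | 17 | in $[6,14]$ |
| $(3,3,3)$ | $(0,0,2)$ | 19 | $(3,3,1)$ | 2 | in $[7,15]$ |
| $(3,3,1)$ | $(0,0,0)$ | 19 | $(0,0,2)$ | 17 | in $[5,13]$ |

The four moves compose to the gate. After division by $e^\top e$, all listed values lie in $[\frac2{19},\frac{17}{19}]\subset[\frac1{10},\frac9{10}]$.

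### B. The circuit used in Theorem 4

Let $\Psi,p,r$ be as in Theorem 2. The bits of $\Phi$ are a flag, which is the first bit, the register of $\Psi$, a counter that can hold $\bar r$, and auxiliary bits. The register starts at $p$, and all other bits start at zero. One application of $\Phi$ does the following.

1. It applies $\Psi$ and increments the counter.
2. It computes an auxiliary bit that is zero exactly when the counter equals $r$ and the test of Theorem 2 accepts the register.
3. It applies one gate to the flag, controlled by this bit and by a bit that is always zero.
4. It undoes item 2.

Items 1 and 2 have circuits of polynomial size by the standard reversible simulation with auxiliary bits [3], [13]. The auxiliary bits return to zero after each application. Appending pairs of equal gates that avoid the flag makes the number of gates at least the number of bits.
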